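# Area Protection Is Hard with One or Two Defenders

Claude

*Autonomous unpublished manuscript*

### lower bounds for outnumbered defense in turn-based adversarial path-finding

**Keywords:** area protection, multi-agent path-finding, adversarial planning, target allocation, EXPTIME-completeness, grid graphs

**Abstract.** In the area protection problem, attackers travel to individual targets in an undirected graph while defenders obstruct them. The problem is known to be PSPACE-hard, by a reduction in which both teams grow with the input. We show that, in the turn-based game, hardness does not require a large defending team. On general graphs, deciding whether a *single* defender can keep even one target from ever being captured is EXPTIME-complete. Moreover, no deterministic polynomial-time strategy for one defender guarantees any positive fraction of the optimal number of protected targets. This holds without any complexity assumption. On 4-connected grids with obstacles, deciding whether one defender can protect all targets up to a time limit, given in unary, is PSPACE-complete. Without a time limit, protecting all targets on general graphs is PSPACE-hard with two defenders.

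## 1 INTRODUCTION

The *Area Protection Problem* (APP) of Ivanová and Surynek (2017) is played by two teams of agents on a graph. Every *attacker* wants to reach its own target vertex. The *defenders* cannot remove an opponent, and can only stand in its way.

Ivanová and Surynek proved that APP is PSPACE-hard and asked whether it belongs to PSPACE. They also designed heuristics for defenders who are heavily outnumbered. Their reduction spends a defender on every variable and every clause, so it says nothing about small defending teams. One could therefore hope to replace the heuristics by efficient optimal or approximate strategies when there are few defenders.

Our contribution is a set of lower bounds against this hope. The main one is that optimal play of a single defender is EXPTIME-complete on general graphs. Hence the optimization version of APP is not solvable in polynomial space unless PSPACE = EXPTIME. The result also applies to cooperative path-finding. Whether all agents can be brought to their goals in an undirected graph is decidable in polynomial time (Kornhauser et al., 1984; Yu and Rus, 2015). One hostile agent makes this question EXPTIME-complete.

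The main obstacle is specific to APP: *there are always as many attackers as targets*. The defender can constrain an attacker by threatening two targets that only this attacker can reach in time. Each such constraint leaves another attacker spare, and spare attackers can simply go and sit on the threatened targets. We overcome this with a gadget in which a motionless defender ties down six attackers using only four targets.

### 1.1 Related Works

To our knowledge, PSPACE-hardness with unboundedly many defenders is the strongest published lower bound for APP. It adapts a reduction for the symmetric version of the game (Ivanová and Surynek, 2014). Path-finding with agents that crash, rather than maneuver, was studied by Okumura and Tixeuil (2023). Fomin et al. (2021) study blockers who try to keep two agents from meeting. Their game is PSPACE-hard in general, but one blocker succeeds exactly when a single vertex separates the two agents.

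One agent also faces many in Cops and Robbers, which is EXPTIME-complete (Kinnersley, 2015), and in the guarding game (Fomin et al., 2011), which is complete for exponential time on directed graphs (Šámal and Valla, 2014). These games place no bound on the number of threatened vertices per cop, so the obstacle above does not arise. We reduce from Cops and Robbers. The idea of restricting a cop by threatening a vertex that it must guard comes from these works and from Mamino (2013). The counting behind our gadget is related to the fact that Pareto optimal matchings can together use more houses than there are applicants (Asinowski et al., 2016).

Our second reduction uses agents that run through levels and choose sides of diamonds, as in Mamino (2013), and agents that cannot afford any delay, as in Geft and Halperin (2022). Its planar layout follows Lichtenstein (1982) and de Berg and Khosravi (2012).

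### 1.2 The Objectives of the Defenders

We treat the optimization and decision problems of Ivanová and Surynek (2017), and the time-limited objective of their experiments.

| Goal | Defenders | Graphs | Result |
|---|---|---|---|
| protect some target forever | 1 | general | EXPTIME-complete (Theorem 1) |
| protect all targets up to a unary time limit | 1 | grids with obstacles | PSPACE-complete (Theorem 2) |
| protect all targets forever | 2 | planar after deleting one vertex | PSPACE-hard (Theorem 3) |

Theorem 4 draws the consequence for target allocation strategies.

## 2 PRELIMINARIES

An instance $\Sigma=(G,A,D,\alpha_0,\delta^A)$ consists of an undirected graph $G$, attackers $A$, defenders $D$, an injective initial placement $\alpha_0$, and an injective assignment $\delta^A$ of targets to attackers.

Play proceeds in rounds $1,2,\dots$ with perfect information. In each round the attackers move first and the defenders second, as in the implementation of Ivanová and Surynek. In a team's move, each of its agents waits or crosses one edge, subject to these rules:

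- No two agents may occupy the same vertex after the move.
- No two agents may swap along an edge.

An agent may thus enter a vertex that a teammate is leaving. A target is *captured* once its own attacker stands on it, and is *protected* otherwise.

**Definition 1.** The *value* $\operatorname{val}(\Sigma)$ is the largest number of targets that the defenders can guarantee to keep protected forever. The *optimization problem* is to compute it. The *decision problem* asks whether $\operatorname{val}(\Sigma)=|A|$.

**Definition 2.** The *time-limited problem* asks, given $\Sigma$ and an integer $T$ in unary, whether the defenders can keep all targets protected for $T$ rounds.

The defending strategies constructed below do not need to know which target belongs to which attacker. The length of a path is its number of edges, and paths added in a construction have new internal vertices.

**Lemma 1.** *Suppose that there is one defender, that it is to move, and that no attacker is closer than the defender to a vertex $q$. Then the defender can occupy $q$ without any attacker entering $q$ in the meantime.*

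*Proof.* The defender follows a shortest path, say of length $d$. Before its $j$-th move, every attacker is at distance at least $d-j+1$ from $q$. So neither $q$ nor the next vertex of the path is occupied. ∎

## 3 THEORETICAL PROPERTIES

### 3.1 Protecting One Target

In Cops and Robbers on a graph $H$, first $k$ cops and then one robber choose starting vertices. The sides then alternate, with the cops first. In a turn, each piece of the moving side waits or crosses an edge. Pieces may share vertices, and the cops win if one of them ever meets the robber.

Deciding the winner, given $H$ and $k$, is EXPTIME-complete (Kinnersley, 2015). The problem is polynomial for each fixed $k$, so we may assume $k\ge6$ and $|V(H)|\ge2$.

For use in Section 4, we let each cop $i$ have a *district* $H_i$, a nonempty union of components of $H$ in which it must start. In the ordinary game $H_i=H$.

We build an instance $\Sigma$ with one defender. Some targets are called *doors*, and the attackers are either *chasers* or *keepers*. The construction has four parts.

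The **yard** $Y$ consists of $H$ and a new vertex $o$ adjacent to all of $H$. The defender starts at $o$. We write $N[x]$ for the closed neighborhood of $x$ in $Y$.

The **cop gadget** $i$, for $1\le i\le k$, contains a copy $C_i$ of $H_i$ and a vertex $s_i$ adjacent to all of $C_i$. Chaser $i$ starts at $s_i$. One further vertex $w$ is common to all cop gadgets. For every $x\in Y$, gadget $i$ also contains:

- a vertex $z_{i,x}$, adjacent to $w$ and to the copies in $C_i$ of the vertices of $N[x]$;
- a path $g_{i,x},\,g'_{i,x},\,e_{i,x},\,h_{i,x}$, in which $e_{i,x}$ is a door;
- edges from $g_{i,x}$ to all of $Y\setminus\{x\}$;
- edges from $h_{i,x}$ to $w$, to all of $C_i$, and to every $z_{i,y}$ with $y\ne x$.

These doors will confine chaser $i$ to $C_i$, except that it may pass through $z_{i,x}$ when the defender stands at $x$. That move represents a capture. Let $M=k|Y|$ be the number of these *cop doors*.

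A **reserve gadget** has four doors, identified with the elements of the group $\mathbb Z_2^2=\{0,\varepsilon_1,\varepsilon_2,\varepsilon_3\}$. For $\ell=1,2,3$ put
$$L_\ell=2\ell+5 .$$
Each pair of doors $\{q,q+\varepsilon_\ell\}$ is joined by a path of length $2L_\ell$, called a *track of rank $\ell$*. A keeper starts at the midpoint of each of the six tracks. Every door is the end of one track of each rank.

For each door $p$, the gadget also has a *test tree*, specified by the following function.

| $q$ | $p$ | $p+\varepsilon_2$ | $p+\varepsilon_1$ | $p+\varepsilon_3$ |
|---|---|---|---|---|
| $\rho_p(q)$ | 3 | 2 | 1 | 1 |

The tree begins with a *stem*, a path on five vertices whose first vertex is adjacent to all of $Y$. The last vertex $f_p$ of the stem is joined to each of the four doors $q$ by a path of length $2\rho_p(q)+1$. The route from $Y$ to $q$ through this tree therefore has length $L_{\rho_p(q)}+1$. We use $M$ reserve gadgets.

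The **depot** is a star with one private leaf for each attacker. Its center is joined to each door by two *service paths*, and to each $s_i$ by one. All service paths have length 12.

There are $5M$ doors and $k+6M$ attackers. We assign the doors as targets to any $5M$ attackers. The target of every other attacker is its private leaf. The construction takes polynomial time.

**Lemma 2.** *Fix a door $p$ of a reserve gadget. There is exactly one way to assign distinct tracks to its four doors so that each door $q$ receives an incident track of rank at most $\rho_p(q)$. In it, $q$ receives its track of rank exactly $\rho_p(q)$.*

*Proof.* The doors $p+\varepsilon_1$ and $p+\varepsilon_3$ must receive the two tracks of rank 1, whose other ends are $p$ and $p+\varepsilon_2$. So $p+\varepsilon_2$ must receive its track of rank 2, whose other end is $p$. Only the track of rank 3 remains for $p$. ∎

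Call a configuration *regular* if every chaser $i$ is in $C_i$ and every keeper is at its midpoint.

**Lemma 3.** *If the robber wins, then the defender can ensure that some door is never entered by any attacker.*

*Proof.* As long as the attackers' moves produce regular configurations, the defender regards the chasers as cops and plays the robber's winning strategy in $H$. Round 1 corresponds to the choice of starting vertices. If this continues forever, no door is entered.

Otherwise, consider the first move of the attackers whose result is not regular. Let $x\in Y$ be the position of the defender. No door has been entered so far.

*Case 1: some chaser $i$ is outside $C_i$.* This chaser is not at $z_{i,x}$. In round 1 it cannot reach that vertex, and in a later round its cop would have been able to capture the robber.

If the chaser is at some $z_{i,y}$, take this $y$. Otherwise take any $y\ne x$ such that it is not at $h_{i,y}$, which is possible because $|Y|\ge3$. In both cases $y\neq x$, so the defender is within distance 3 of $e_{i,y}$.

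The vertices within distance 2 of $e_{i,y}$ are:

- the four vertices $g_{i,y},g'_{i,y},e_{i,y},h_{i,y}$;
- the nearest two internal vertices of each service path of $e_{i,y}$;
- $w$, the vertices of $C_i$, and the vertices $z_{i,y'}$ with $y'\ne y$.

Chaser $i$ is on none of them, and no other attacker can have reached them in one step. By Lemma 1 the defender occupies $e_{i,y}$, and it stays there.

*Case 2: every chaser $i$ is in $C_i$, but some keeper has moved.* Let this keeper's track have rank $\ell$, and let $q_0$ be the end from which it moved away. Choose a door $p$ of the same gadget with $\rho_p(q_0)=\ell$. The defender spends its next five moves walking along the stem to $f_p$. Consider the moment after the attackers' fifth reply.

Each keeper has made at most $6<L_1$ steps, so it has remained in the interior of its track. Each $C_i$ is at distance 5 from $Y$ and at least 13 from every reserve door. So nobody has obstructed the stem, no reserve door has been entered, and all chasers are still at distance at least 8 from every reserve door.

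Say that an attacker *covers* a door $q$ of this gadget if it is now within distance $2\rho_p(q)\le6$ of $q$. Only keepers can do so. A reserve door is at distance at least 6 from every other door. Hence a keeper can cover $q$ only along its own track, with $q$ as an end. It cannot cover both ends, since tracks have length at least 14.

To cover $q$, a keeper on a track of rank $\ell'$ must be displaced from its midpoint towards $q$ by at least
$$L_{\ell'}-2\rho_p(q)=5+2\bigl(\ell'-\rho_p(q)\bigr).$$
Its displacement is at most 6, so $\ell'\le\rho_p(q)$.

Suppose that all four doors are covered. By Lemma 2, $q_0$ is covered by the keeper of its track of rank $\ell$. This requires a displacement of at least 5 towards $q_0$. But that keeper's first step led away from $q_0$, so its displacement is at most 4, a contradiction.

Some door $q$ is therefore uncovered. The defender is within distance $2\rho_p(q)+1$ of it, so by Lemma 1 it occupies $q$, and it stays there. ∎

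**Lemma 4.** *Suppose that the configuration after round 1 is regular. Suppose also that either the defender is not in $H$, or the cops can force a capture from the corresponding position. Then the attackers can force a configuration in which all of them stand on their targets.*

*Proof.* Let $O$ consist of $Y$, all vertices $g_{i,x}$ and $g'_{i,x}$, and all test trees without their doors. Every edge leaving $O$ leads to a door. The attackers will never enter $O$. They will keep the defender inside $O$ by occupying every door adjacent to it whenever it is to move. The defender can then never obstruct them.

Call the components of $O\setminus Y$ *branches*. The *depth* of a vertex of $O$ is its distance from $Y$ within $O$. The defender changes its depth by at most one per move, and it can change branches only through $Y$. Hence each of the following two rules can be maintained with one step per round.

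- *Keepers.* When the defender is at depth $j$ in the test tree of $p$, the keeper assigned to $q$ by Lemma 2 stands $\min(j,L_{\rho_p(q)})$ steps from its midpoint towards $q$. This applies to each door $q$ of that gadget. All other keepers stand at their midpoints, as do all keepers when the defender is in no test tree.
- *Guarding from a base.* Let $b$ be a vertex, and consider a set of cop doors $e_{i,x}$ whose vertices $h_{i,x}$ are all adjacent to $b$. A chaser guarding this set stands at $h_{i,x}$ when the defender is at the corresponding $g_{i,x}$, and at $e_{i,x}$ when the defender is at $g'_{i,x}$. Otherwise it stands at $b$.

Under either rule, each door concerned is occupied whenever the defender could enter it. The keepers follow their rule until they are relieved in Stage 2.

*Stage 1: freeing four chasers.* The chasers play the cops' winning strategy until, at the start of a round, one of the following holds.

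(a) The defender is at some $x\in Y$, and some chaser $i$ is on the copy of a vertex of $N[x]$. This includes the case $x=o$.

(b) The defender is at depth 1. In this case put $x=o$, and choose $i$ so that the defender is not in a branch of cop gadget $i$.

By hypothesis, one of these eventually happens. Chaser $i$ then moves to $z_{i,x}$. Every other chaser starts guarding the doors of its own gadget, with its current vertex as base.

After its reply, the defender is neither at $g_{i,x}$ nor at any $g'_{i,y}$. Choose $j\ne i$ so that the defender is now in no branch of a cop gadget other than $i$ and $j$. From the next round on, chaser $i$ guards the doors of all cop gadgets except $j$, from the base $w$. This is possible because the rule first sends it to $w$ or to some $h_{i,y}$ with $y\ne x$, and these vertices are adjacent to $z_{i,x}$.

Chaser $j$ continues to guard its own doors. The other $k-2\ge4$ chasers return to their bases. They then walk, one at a time, through their starting vertices to their depot leaves.

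*Stage 2: occupying all doors.* We treat the reserve gadgets one by one. Four attackers walk from the depot along service paths until they are adjacent to the four doors. In a single round they enter the doors, while any keeper standing on a door steps back into its track. From then on these doors are always occupied.

Each of the six keepers in turn now walks to an end of its track. It enters the door as the occupant leaves by a service path, and that occupant walks to its leaf. Thus four attackers leave the depot and six arrive.

After all reserve gadgets are treated, the depot holds $k-2+2M$ attackers. In the same way, $M$ of them walk up to the cop doors and enter them in one round. A guarding chaser that stands on a door steps back to the adjacent $h$-vertex. The two guarding chasers then walk to the depot through the cop gadgets.

*Stage 3: sorting.* All doors are now occupied, and $k+M$ attackers are in the depot. Any attacker in the depot can replace the occupant of any door. It arrives by one service path while the occupant leaves by the other, so the door is never empty.

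Treat the doors in turn. If the owner of the current door stands on a different door, first replace it there by anyone from the depot. Then bring the owner to its own door, unless it is already there. Doors treated earlier are not disturbed. In the end every door holds its owner, and all other attackers are on their private leaves. ∎

**Theorem 1.** *Deciding whether $\operatorname{val}(\Sigma)\ge1$ is EXPTIME-complete on general undirected graphs, even when $|D|=1$.*

*Proof.* A position consists of the configuration, the set of captured targets, and the side to move. There are exponentially many positions. The attackers' goal of capturing all targets is a reachability condition, so the game can be solved in exponential time.

For hardness take $H_i=H$ for all $i$. If the robber wins, Lemma 3 gives $\operatorname{val}(\Sigma)\ge1$. If the cops win, the chasers move to a winning starting placement in round 1 while the keepers wait. Lemma 4 then gives $\operatorname{val}(\Sigma)=0$. ∎

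The same proof applies if the attackers must occupy all their targets simultaneously, as is usual in cooperative path-finding.

### 3.2 Protecting All Targets within a Time Limit

We reduce from the validity of quantified Boolean formulas (QBF) with a CNF matrix. Call such a formula, with variables $v_1,\dots,v_n$ in prefix order, *normal* if it has the following properties.

1. The variables are divided into consecutive *blocks* of size at least two. Only the first variable of a block may be universal.
2. Any two consecutive variables of a block are tied by the *links* $(v_j\vee v_{j+1})$ and $(\neg v_j\vee\neg v_{j+1})$.
3. Every other clause, called a *main clause*, is nonempty and either all positive or all negative. Each variable occurs in at most one main clause, and the first variable of a block occurs in none.
4. Two main clauses of the same sign do not interleave. That is, there are no $a<b<c<d$ with $v_a,v_c$ in one and $v_b,v_d$ in the other.

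**Lemma 5.** *Validity of normal formulas is PSPACE-hard.*

*Proof.* Take any QBF with a 3-CNF matrix. Place its variables $x_1,\dots,x_r$ on a horizontal line in prefix order, and draw the rest of its incidence graph above the line, with polynomially many crossings.

Lichtenstein (1982) gives a fixed planar CNF with four terminal variables $y,z,y',z'$ in this order on the outer face. An assignment of the terminals extends to a satisfying one exactly when $y=y'$ and $z=z'$. Replace every crossing by a fresh copy of this formula. Along each edge, connect successive copies of its variable by the two clauses expressing equality.

Draw a simple closed polygonal curve that follows the line through $x_1,\dots,x_r$ and returns above it through all new variables. Choose it to avoid the clause vertices and to cross edges only polynomially often. At each such crossing, insert a fresh copy of the variable of that edge. Tie it to the preceding copy by two equality clauses drawn along the edge. Every clause, with its edges, now lies on one side of the curve.

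Cut the curve just before $x_1$ and straighten it. We obtain a plane drawing with all variables on a line, beginning with $x_1,\dots,x_r$, and with each clause entirely above or entirely below the line. Quantify the new variables existentially at the end of the prefix, in the order of the line. This preserves validity.

Finally, as in de Berg and Khosravi (2012), replace each variable $x$ by a block $x^1,x^2,\dots$ tied by links. The variable $x^1$ inherits the quantifier of $x$, and the others are existential. The links force the values in the block to alternate. Give each occurrence of $x$ its own variable $x^s$ with $s\ge2$, keeping the order of the edges on each side of the line. Choose the parity of $s$ so that the literal becomes positive above the line and negative below it. A block of size $2d+2$ suffices for $d$ occurrences. The drawing remains plane, which gives property 4. ∎

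From a normal formula $\Phi$ we build a graph $\Gamma$ with *levels* $0,\dots,T$, where $T=4n+2$. Every edge connects consecutive levels. To *join* two vertices means to add a path whose length is the difference of their levels. An *entry* of a vertex joins a new level-0 vertex, called a *source*, to it. An *exit* joins it to a new level-$T$ vertex, called a *sink*.

For the **variables**, we create junctions $J_1,\dots,J_{n+1}$, with $J_j$ on level $4j-2$. For each $j\le n$ and each sign $\sigma\in\{+,-\}$ we add the path
$$J_j,\ u^\sigma_{j,1},\ u^\sigma_{j,2},\ u^\sigma_{j,3},\ J_{j+1}.$$
This gives a chain of diamonds. The vertex $J_1$ has an entry, and the single defender starts on its level-1 vertex.

A **clause** of sign $\sigma$ has a sequence of *stops*. The stops of a link on $v_j,v_{j+1}$ are $u^\sigma_{j,3}$ and $u^\sigma_{j+1,1}$. The stops of a main clause are the vertices $u^\sigma_{j,2}$ of its variables, in increasing order of $j$. We give the first stop an entry, join consecutive stops, and give the last stop an exit. The resulting path is the *lane* of the clause. An attacker starts at its source and has its sink as target.

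There is one exception. If $v_j$ is **universal**, the positive link on $v_j,v_{j+1}$ gets a *switch* instead of a lane. The switch is a vertex $F_j$ on level $4j-3$ with two entries. It is joined to both stops $u^+_{j,3}$ and $u^+_{j+1,1}$, and each of these stops gets an exit. Two attackers start at the two sources, and the two sinks are their respective targets.

The graph $\Gamma$ has maximum degree 4. It is planar by property 4: draw the positive lanes and the switches above the diamonds, and the negative lanes below them.

Let $\Gamma_\lambda$ arise by replacing every edge with a path of length $\lambda\ge1$. All levels, including $T$, are multiplied by $\lambda$, and the new vertices fill the intermediate levels. The defender again starts on level 1 of the entry of $J_1$.

**Lemma 6.** *The following hold in $\Gamma_\lambda$.*

*(i) If $\Phi$ is valid, the defender can reach $J_{n+1}$ in round $T-1$, stay there, and ensure that no attacker reaches level $T$ within $T$ rounds.*

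*(ii) If $\Phi$ is not valid, the attackers can ensure that one of them stands on its target after round $T$.*

*Proof.* (i) Call an attacker *punctual* if it has moved up a level in every round so far. Only punctual attackers can reach level $T$ in time. Call a vertex *reached* if a punctual attacker ever stands on it.

The defender climbs the chain of diamonds, one level per round. It is ahead of all attackers and is never obstructed. At $J_j$ it takes the positive side if it sets $v_j$ true, and the negative side otherwise.

Existential variables are set by a winning strategy for $\Phi$. A universal $v_j$ is set true exactly when, as the defender is about to leave $J_j$, a punctual attacker is on the path from $F_j$ to $u^+_{j,3}$. By then the punctual attackers are above the level of $F_j$, and at most one of them has passed through it. The final assignment satisfies every clause.

The defender stands on level $t$ when the attackers move in round $t$. So no vertex of its route is reached, and in particular no junction is. Three facts follow.

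- *No vertex $u^\sigma_{j,1}$ is reached.* It cannot be reached from $J_j$. If it is joined to $u^\sigma_{j-1,3}$, then the route contains one of these two vertices, because the link is satisfied. Suppose instead that it is joined to $F_{j-1}$. If $v_{j-1}$ is false, then $v_j$ is true and the route contains $u^+_{j,1}$. If $v_{j-1}$ is true, the only punctual attacker to pass $F_{j-1}$ went the other way.
- *The last stop of a main clause is not reached.* By the first fact, its stops can be reached only along its lane. The route contains one of them, so neither that stop nor any later one is reached.
- *For universal $v_j$, the vertex $u^+_{j,3}$ is not reached.* The vertex $u^+_{j,2}$ lies on no lane and so is not reached. A punctual attacker could thus come only from $F_j$, and in that case the route contains $u^+_{j,3}$.

These facts cover every vertex that has an exit. Hence no sink is reached.

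(ii) Each clause attacker climbs its lane. At a switch, both attackers climb until they are adjacent to $F_j$. One of them, selected below, continues upward to its target, and the other halts. An attacker blocked by the defender also halts for good. The lanes and the routes of the selected attackers are pairwise vertex-disjoint, so attackers never obstruct one another.

Let $P$ be the longest initial part of the defender's walk in which it moves up in every round. To block a climbing attacker in round $t$, the defender must already be on level $t$. So it can block only at vertices of $P$. An ascending path from the defender's start cannot visit an attacker's entry before its end, and it cannot visit a switch. Hence, if $P$ meets an attacker's route, it contains a stop of that route.

Declare $v_j$ true if $P$ contains one of $u^+_{j,1},u^+_{j,2},u^+_{j,3}$, and false otherwise. No ascending path contains both one of these and one of $u^-_{j,1},u^-_{j,2},u^-_{j,3}$. So a clause is satisfied whenever $P$ contains one of its stops.

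For $j>1$, the switch $F_j$ is on the same level as $u^\pm_{j-1,3}$. The values of $v_1,\dots,v_{j-1}$ are therefore determined when the attackers must decide who enters $F_j$. They consult a winning strategy of the universal player, extended arbitrarily to all histories. If it prescribes true, they select the attacker whose route passes $u^+_{j,3}$. Otherwise they select the one whose route passes $u^+_{j+1,1}$.

Suppose that no attacker arrives in round $T$. Then $P$ contains a stop of every lane and of every selected route. In particular, all clauses with lanes are satisfied.

Consider a universal $v_j$. If true was prescribed, then $P$ contains $u^+_{j,3}$ and $v_j$ is true. If false was prescribed, then $P$ contains $u^+_{j+1,1}$, so $v_{j+1}$ is true, and the negative link makes $v_j$ false. In both cases the positive link also holds.

The assignment thus follows the universal player's winning strategy and satisfies the whole matrix, a contradiction. ∎

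**Theorem 2.** *The time-limited problem is PSPACE-complete, even with one defender on a 4-connected grid with obstacles.*

*Proof.* The game has polynomially many rounds, so its tree can be evaluated in polynomial space. By Lemmas 5 and 6, it remains to realize some $\Gamma_\lambda$ as an induced subgraph of a grid of polynomial size.

A planar graph of maximum degree 4 has a crossing-free orthogonal grid drawing of polynomial size, computable in polynomial time (Biedl and Kant, 1998). Take such a drawing of $\Gamma$, and let $B$ be its largest edge length. Scale it by $S=128B$ and put $\lambda=SB$. Every edge now has even length at most $\lambda$.

On each edge, choose one former unit segment. In its middle part of length $16B$, reserve $4B$ places spaced four cells apart. At each place, two straight steps may be replaced by a detour that goes $h$ cells sideways, two forward, and $h$ back, where $0\le h\le16B$. Such a detour adds $2h$ to the length.

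Together, the detours can add any even amount up to $128B^2=\lambda$. So every edge can be given length exactly $\lambda$. The detours lie within $S/16$ of the midpoint along the segment and within $S/8$ across it. They therefore create no unintended adjacencies. All unused cells become obstacles. ∎

### 3.3 Protecting All Targets Forever

A second defender can take the place of the time limit. We modify the instance on $\Gamma=\Gamma_1$ as follows.

- Add a vertex $X$ adjacent to all sinks. Move the target of each attacker to a new private leaf adjacent to $X$.
- Attach a pendant path of length $T+1$ to $X$, with a second defender at its far end.
- Attach a pendant path of length $T+1$ to $J_{n+1}$, with a new attacker $a^*$ at its far end. The target of $a^*$ is $J_{n+1}$.

**Theorem 3.** *The decision problem is PSPACE-hard with two defenders, even on graphs that become planar when one vertex is deleted.*

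*Proof.* Deleting $X$ leaves a planar graph. Up to and including the attackers' move in round $T$, no old agent can leave $\Gamma$ and no new agent can enter it. So Lemma 6 applies.

Suppose that $\Phi$ is valid. The first defender follows Lemma 6(i) and occupies $J_{n+1}$ before $a^*$ can reach it. No attacker is on a sink after round $T$, so none can enter $X$ in round $T+1$. The second defender enters $X$ in that round. Both defenders then wait forever, and every target is occupied or cut off.

Suppose that $\Phi$ is not valid. The old attackers follow Lemma 6(ii), whose routes avoid $J_{n+1}$, while $a^*$ walks along its path. After round $T$, some attacker is on a sink and $a^*$ is adjacent to $J_{n+1}$. The second defender has not yet reached $X$.

If the first defender is not at $J_{n+1}$, then $a^*$ captures it. Otherwise no defender has ever been on $X$. The attacker on the sink enters $X$, and it captures its leaf in the following round. ∎

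## 4 TARGET ALLOCATION

A target allocation strategy, single-stage or multi-stage, is combined with a path-finding algorithm to produce the defenders' moves. Call a defending strategy *polynomial* if it computes each move deterministically, in time polynomial in the size of the instance and of the history.

Hardness of the value does not by itself exclude a fast strategy that plays well without knowing whether it will win. The districts of Section 3.1 let us exclude this too.

We use the fact that Cops and Robbers is EXPTIME-complete on *connected* graphs. The reduction of Kinnersley (2015) produces such graphs. The graph built in his Theorem 2.2 is connected, and the final step, Lemma 3.1 of Mamino (2013), preserves connectedness.

**Theorem 4.** *For every polynomial strategy there is an instance on a general graph, with one defender and $\operatorname{val}(\Sigma)\ge1$, in which the attackers can capture all targets against that strategy. Hence no polynomial strategy guarantees a positive fraction of the value, even a fraction that depends on the size of the instance.*

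*Proof.* Suppose that some polynomial strategy protects a target in every one-defender instance of positive value. Let $\Lambda$ be an EXPTIME-complete language. Both $\Lambda$ and its complement reduce to Cops and Robbers on connected graphs.

From a word $\omega$ we can therefore compute instances $(H',k')$ and $(H'',k'')$, with connected graphs and $k',k''\ge6$. The robber wins the first exactly when $\omega\in\Lambda$, and the second exactly when $\omega\notin\Lambda$.

Let $H$ be the disjoint union of $H'$ and $H''$. Take $k'$ cops with district $H'$ and $k''$ cops with district $H''$, and build $\Sigma$ as in Section 3.1. The robber wins by starting in the right component, so $\operatorname{val}(\Sigma)\ge1$ by Lemma 3.

Let the attackers move to any regular configuration in round 1, and compute the strategy's reply. We claim that it lies in the component in which the robber wins. If the reply is outside $H$, Lemma 4 lets the attackers capture all targets. If it is in the other component, the cops there can walk to a winning starting placement and then force a capture, so Lemma 4 applies again.

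The reply thus decides whether $\omega\in\Lambda$ in polynomial time. This contradicts the time hierarchy theorem. ∎

## CONCLUDING REMARKS

Restricting the number of defenders does not make area protection tractable. One defender suffices for EXPTIME-completeness of protecting some target on general graphs, and for PSPACE-completeness of the time-limited problem on grid maps. Two defenders suffice for the PSPACE-hardness previously shown with a team that grows with the formula.

Our results concern the turn-based game, and Theorems 1 and 4 use graphs of unbounded degree. We do not know whether these two theorems hold on grids. We also leave open the complexity of protecting *all* targets forever with exactly one defender, and whether the two-defender problem of Theorem 3 lies in PSPACE.
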